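# Stubborn learning in general 2×2 games: rest points and shuttles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under stubborn learning, each player shifts her mixed strategy by a step $\varepsilon$ and turns back whenever her payoff falls. Laslier and Walliser described the long-run behavior of this rule in symmetric, zero-sum and twin 2×2 games. This paper determines the long-run outcomes of every 2×2 game that meets explicit non-degeneracy conditions and is not equivalent to a zero-sum game, provided that $\varepsilon$ is small and the grid creates no payoff ties. After an expected $O(1/\varepsilon)$ periods, the system either stays within $10\varepsilon$ of one point of an explicit set, or travels back and forth forever along an explicit segment of the border. Every listed outcome occurs from some initial state.

## 1 Introduction

The paper concerns the *stubborn learning* rule of Laslier and Walliser (2015), henceforth LW. A stubborn player sees only her own payoffs, and behaves as follows:

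- in every period she shifts the probability of her first action by a fixed step;
- she repeats the shift if her payoff has risen and reverses it if her payoff has fallen;
- she draws a direction at random if her payoff has not changed.

The same principle leads to collusion in Cournot markets (Huck, Normann and Oechssler 2004) and to cooperation in a Prisoner's Dilemma with graded effort (Huck, Normann and Oechssler 2005). Izquierdo and Izquierdo (2015) show that the collusive outcome can be sensitive to small perturbations.

The closest work is LW, who state convergence theorems for symmetric, zero-sum and twin (identical-payoff) games. These three classes form a null set among 2×2 games. The Theorem of Section 6 covers all games that are *regular*, in the sense of Section 2.1, and not equivalent to a zero-sum game. It holds for every sufficiently small step that creates no ties. For almost every game, it therefore holds on all sufficiently fine grids.

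Only two kinds of long-run behavior are possible. The system comes to rest near one point, or it *shuttles* along a segment of the border that ends at a Nash equilibrium. Both the points and the segments can be read off the payoffs. Here are two consequences, under the same assumptions.

In a game without a pure equilibrium, the system comes to rest on the border. The cycle found by LW in Matching Pennies thus disappears under arbitrarily small changes of the payoffs.

In a twin game, the system never converges to a pure equilibrium. It either stops on a certain diagonal line or shuttles along a whole side of the square.

Several ingredients are due to LW: the separating lines, the interior regimes, the six-move slide, the periodic patterns on a border with constant payoff signs, and the observation that the system can escape from a corner. They are rederived here in exact form. The new steps are the analysis of the points where a separating line meets a border, and a global argument excluding all other recurrent behavior. The result also amends their statements on symmetric and twin games. These amendments, and all section numbers quoted from LW, refer to the working paper and have not been checked against the journal text. Their zero-sum theorem is neither used nor revisited.

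Section 2 defines the rule. Section 3 studies the system in the interior, on the borders and at the corners. Sections 4 and 5 follow the trajectories in the two families of games. Section 6 gives the convergence theorem and its applications.

## 2 The learning rule

### 2.1 Framework

Players 1 and 2 choose their first actions with probabilities $x$ and $y$. Player $i$ gets $a_i,b_i,c_i,d_i$ at $(x,y)=(1,1),(1,0),(0,1),(0,0)$. If $E_i=a_i-b_i-c_i+d_i\neq0$, her expected payoff is, up to a constant,

$$u_i=E_i(x-p_i)(y-q_i),\qquad p_i=\frac{d_i-c_i}{E_i},\quad q_i=\frac{d_i-b_i}{E_i}.$$

Put $s=x+y$, $r=x-y$, $s_i=p_i+q_i$ and $r_i=p_i-q_i$. The four lines $s=s_i$ and $r=r_i$ are the *separating lines*. Parallel ones may coincide.

The game is **regular** if:

- $E_1E_2\ne0$ and $p_i,q_i\notin\{0,1\}$;
- no separating line contains a corner of the square $[0,1]^2$;
- no two perpendicular separating lines meet on its boundary.

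The game is **strictly competitive** if $E_1E_2<0$ and $(p_1,q_1)=(p_2,q_2)$. This means that it is zero-sum up to increasing affine changes of the payoffs. From now on the game is regular and not strictly competitive.

### 2.2 Formal definition

Let $\varepsilon=1/N$. A *state* consists of a position $z\in\{0,\varepsilon,\dots,1\}^2$ and a direction $v\in\{\pm1\}^2$. Directions are written NE, NW, SE, SW. The next position $z'$ is $z+\varepsilon v$, with each coordinate truncated to $[0,1]$. The next direction is

$$v_i'=v_i\,\operatorname{sign}\big(u_i(z')-u_i(z)\big),$$

where a zero sign is replaced by an independent fair draw from $\pm1$. This is the rule of LW. It defines a finite Markov chain.

If no coordinate is truncated, the move is *diagonal* and crosses one cell of the grid. If exactly one is truncated, the state is *blocked*. If both are, the state is *idle*: the system stays at a corner, and each direction comes next with probability $1/4$.

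The integer $N$ is **tie-free** if no cell has its center on a separating line. Only tie-free $N$ are considered, so draws occur only at idle states. For almost every game, every $N$ is tie-free. For every regular game, all large primes are.

### 2.3 Payoff variations

**At interior points.** Since $u_i$ is quadratic, its variation along a move equals its gradient at the midpoint times the displacement. Hence the direction following a move NE or SW (a *main-diagonal* move) is $P$, and the direction following a move NW or SE (an *anti-diagonal* move) is $Q$, where

$$\begin{aligned}P&=\big(\operatorname{sign}E_1(s-s_1),\ \operatorname{sign}E_2(s-s_2)\big),\\ Q&=\big(\operatorname{sign}E_1(r_1-r),\ \operatorname{sign}E_2(r-r_2)\big)\end{aligned}\tag{1}$$

are evaluated at the center of the cell crossed. A direction is *welcome* at a point if both payoffs have a positive derivative in that direction.

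**On a border.** Along a side of the square, one player is *free* and the other is *pinned*. Let $n$ be the inward unit normal. Let $\tau$ be the unit vector along the border in which the free player's payoff increases. It orients the border from a *rear* corner to a *front* corner, and we write West↑, North→, and so on. A corner is a Nash equilibrium exactly when it is the front corner of both its borders. The border is *friendly* if $\tau$ is welcome and *hostile* otherwise. Put

$$F=n+\tau,\qquad G=-n+\tau .$$

Let $A$ be whichever of the fields $P,Q$ follows a move $\pm F$, and let $B$ be the one that follows a move $\pm G$.

At a point of the border, give player $i$ the letter O if $\partial_nu_i<-|\partial_\tau u_i|$, the letter I if $\partial_nu_i>|\partial_\tau u_i|$, and the letter T in between. The *type* of the point is the pair of letters, pinned player first. The signs of $\partial_\tau u_i\pm\partial_nu_i$ give the following table.

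**Table 1.** The pair $(A,B)$.

| Type | Friendly border | Hostile border |
|---|---|---|
| OO | $(-F,G)$ | $(-F,G)$ |
| OT | $(G,G)$ | $(G,G)$ |
| OI | $(G,-F)$ | $(G,-F)$ |
| TO | $(-G,G)$ | $(-F,F)$ |
| TT | $(F,G)$ | $(G,F)$ |
| TI | $(F,-F)$ | $(G,-G)$ |
| IO | $(-G,F)$ | $(-G,F)$ |
| IT | $(F,F)$ | $(F,F)$ |
| II | $(F,-G)$ | $(F,-G)$ |

If the pinned player has the letter O at the front corner, that corner is a Nash equilibrium.

Number the grid points of the border $0,\dots,N$ from the rear, and write $(j,v)$ for a state on it. The states $(N,G)$ and $(0,-F)$ are idle. The other outward states are blocked, and evolve as follows:

$$\begin{array}{lll}\text{friendly:}&(j,G)\to(j+1,G),&(j,-F)\to(j-1,F);\\ \text{hostile:}&(j,G)\to(j+1,F),&(j,-F)\to(j-1,G)\to(j,F).\end{array}\tag{2}$$

On a friendly border, $(j,G)$ thus starts a *glide*, which ends at the idle state $(N,G)$.

Let $A_j,B_j$ be the fields in the border cell between points $j$ and $j+1$. In the cell $k$ steps further inside, the fields are $A_{j+k}$ and $B_{j-k}$. A subscript on a move, as in $F_j$ or $-G_j$, gives the index of the field value read after that move.

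## 3 System evolution

### 3.1 Partition of the strategy space

Call the game *aligned* if $E_1E_2>0$ and *opposed* if $E_1E_2<0$. The rule is unaffected by relabelling actions or players.

In an aligned game, a reflection gives $E_1,E_2>0$. Exchanging the players changes the sign of $s_2-s_1$ and preserves $r_2-r_1$. A half-turn changes both signs. So we may assume $s_1\le s_2$ and $r_1\le r_2$.

In an opposed game we may take $E_1>0>E_2$. A quarter-turn of the square, which exchanges the players, preserves these signs and rotates the nonzero vector $(s_2-s_1,r_2-r_1)$ by a right angle. So we may assume $s_1\le s_2$ and $r_1<r_2$. In particular, $p_1<p_2$.

**Table 2.** The fields (1) in these normal forms.

| | $P$, $s<s_1$ | $P$, $s_1<s<s_2$ | $P$, $s>s_2$ | $Q$, $r<r_1$ | $Q$, $r_1<r<r_2$ | $Q$, $r>r_2$ |
|---|---|---|---|---|---|---|
| aligned | SW | SE | NE | SE | SW | NW |
| opposed | NW | NE | SE | NE | NW | SW |

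A *junction* is a point where a separating line meets a border. The word *near* means within a number of steps bounded independently of $N$. We take $N$ large. By regularity, distinct junctions and corners are then not near each other, and neither are distinct parallel separating lines. Both fields are constant near a corner, and only one of them changes at a junction. So $(A_j,B_l)$ is an entry of Table 1 whenever $j$ is near $l$.

### 3.2 Potential attractors

The game has a *ridge* if $E_1,E_2>0$ and $r_1=r_2$, or if $E_1,E_2<0$ and $s_1=s_2$. The ridge is that double separating line. Both payoffs increase toward it along every perpendicular diagonal. Two consecutive cells of such a diagonal, one on each side of the ridge, therefore carry a *ridge cycle* of four moves $w,w,-w,-w$.

A corner is *leaking* if it is the front corner of a friendly border and has type OO on that border. Both payoffs then have a strict local maximum there, so it is a Nash equilibrium. Take the closure of the maximal interval of type OO that ends at this corner. This segment is a **shuttle** unless its other end lies on a ridge. The *class* of a shuttle is the set of states accessible from the idle state at its leaking corner.

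The **rest set** $\mathcal R$ consists of:

- **(R1)** the pure Nash equilibria that are not leaking;
- **(R2)** on each hostile border, the closure of the set where $-F$ is welcome (types OO and TO);
- **(R3)** on each hostile border, any junction where the type passes from OI to TI in the direction $\tau$;
- **(R4)** the points of the square that lie on a ridge.

We say that the system *settles* from a state if, for suitable outcomes of a bounded number of draws, it enters within $O(N)$ periods either the class of a shuttle or a recurrent class lying within $10\varepsilon$ of a point of $\mathcal R$. Distances are in the maximum norm. The aim is to show that the system settles from every state, and in doing so we may choose the outcomes of the draws.

### 3.3 Evolution at interior points

A *flight* is a sequence of diagonal moves, continued until the state is blocked or idle. A *landing* is a blocked or idle state immediately preceded by two diagonal moves. A blocked landing is *on* the border that blocks it. An idle landing at a non-Nash corner counts as a landing $(0,-F)$ on a border directed away from that corner.

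In an opposed game, a flight is *low* from its first move that is either anti-diagonal in $r<r_2$, or NE in $r<r_1$.

**Proposition 1.**

(i) *Within $O(N)$ moves, every flight ends or enters a ridge cycle.*

(ii) *Along a low flight, $s$ never decreases. It cannot land on South. It can land on West only where $Q=\mathrm{NW}$, and on East only near a point with $r\le r_1$.*

**Proof.** Main-diagonal moves preserve $r$, and anti-diagonal moves preserve $s$. So the values of $s$ read by two successive main-diagonal moves differ by $0$ or $2\varepsilon$, even if other moves intervene. The same holds for $r$ and anti-diagonal moves.

(ii) An anti-diagonal move in $r_1<r<r_2$ is followed by NW. After an initial stretch heading NW, a low flight therefore makes all its anti-diagonal moves in $r<r_1+2\varepsilon$. It never moves SW, and each of its anti-diagonal moves is followed by NE or NW. The assertions follow.

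(i) *Aligned games.* After a main-diagonal move outside the strip $s_1<s<s_2$, the flight goes straight to the boundary. Until then, NE can only be the first move, so there are at most $N+1$ main-diagonal moves.

If $r_1=r_2$, the first anti-diagonal stretch ends at the boundary or in a ridge cycle. If $r_1<r_2$, it ends at the boundary or in the strip $r_1<r<r_2$. Each later stretch is then either SE alone or SE, NW, NW.

*Opposed games.* SE is produced only by $P$, and SW only by $Q$. In any portion of a flight, the numbers of moves therefore satisfy

$$\#\mathrm{SE}\le1+\#\mathrm{NE}+\#\mathrm{SW},\qquad \#\mathrm{SW}\le1+\#\mathrm{SE}+\#\mathrm{NW}.$$

The numbers of moves in opposite directions differ by at most $N$. So a portion that omits one direction has length $O(N)$.

Apart from its first move, the flight omits NE until it becomes low or makes a main-diagonal move in $s_1<s<s_2$. In the latter case it goes NE to $s>s_2$ and afterwards reads $P$ only in $s>s_2-2\varepsilon$. It then omits NW until it becomes low. Once low, it omits SW. **QED**

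### 3.4 Evolution on a border line

An *entry* to a border is one of the following states at its rear corner:

- $(0,G)$ on a friendly border;
- $(0,F)$ on a friendly border of type OI at that corner;
- $(0,G)$ on a hostile border of type OO, TO, OT, OI or TT at that corner.

A *visit* starts with a landing or an entry. The *front states* are $(N,G)$, $(N,F)$ and $(N-1,F)$. A *departure* is the start of a flight near a junction, in one of the ways listed in Table 3.

**Table 3.** Departures. The change of $(A,B)$ is read in the direction $\tau$.

| | Border | Change at the junction | The flight begins with |
|---|---|---|---|
| D1 | friendly | $(G,-F)\to(F,-F)$ | repeated moves $F$ |
| D2 | friendly | $(F,G)\to(F,-F)$ | repeated moves $F$ |
| D3 | hostile | $(G,F)\to(F,F)$ | repeated moves $F$ |
| D4 | hostile | $(G,F)\to(G,-G)$ | a slide along the separating line, in direction $F$ |
| D5 | hostile | $(G,F)\to(-G,F)$ | alternating moves $F,-G$ |

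**Proposition 2.** *Within $O(N)$ periods, and for a suitable outcome of at most one draw, a visit settles, reaches a front state, or ends in a departure. Moreover:*

(a) *Any departure is ahead of the starting point or near it.*

(b) *A visit that starts with a landing $(j,-F)$ such that $A_j=-F$, or with an entry where $A=-F$, settles or ends with a glide.*

(c) *On a hostile border, consider an interval of type OI whose front end is a point (R3) or a corner. A visit that starts in or near this interval settles or reaches a front state at a Nash corner.*

(d) *Suppose a visit reaches a front state at a non-Nash corner. Then either it ends with a glide, or the border is hostile, the corner has type TT, and the state is $(N,F)$ or $(N-1,F)$.*

**Proof.** The last move before a landing at $j$ is $-F_j$ or $G_{j-1}$. That move was prescribed by one of the four cells around its starting point. Therefore

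$$\begin{array}{ll}-F\in\{A_j,A_{j+2},B_{j-1},B_{j+1}\}&\text{if the last move is }-F_j,\\ \phantom{-}G\in\{A_{j-2},A_j,B_{j-3},B_{j-1}\}&\text{if the last move is }G_{j-1}.\end{array}\tag{3}$$

At an idle landing $(0,-F)$ we have $A=-F$, and we draw $G$. This gives a glide on a friendly border, and the state $(1,F)$ of Case B1 below on a hostile one.

**Case A: the border is friendly.**

*Case A1: a state $(j,F)$ with $A_j=-F$.* The moves $F_j,-F_j$ lead to $(j,-F)$, and then (2) gives $(j-1,F)$. The system thus *creeps* backward, one step every three periods. If it reaches the idle state $(0,-F)$, we draw $G$ and it glides.

Otherwise it reaches a state $(j,F)$ with $A_j\ne-F=A_{j+1}$, and $B=G$ nearby. There are three possibilities.

- If $A_j=G$, the moves $F,G$ start a glide.
- If $A_j=-G$, the moves $F,-G,G,G$ start a glide.
- If $A_j=F$, the junction lies on a ridge, and $F_j,F_{j+2},-F_{j+2},-F_j$ is a ridge cycle.

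*Case A2: a state $(j,F)$ with $A_j=G$ and $j\le N-2$.* The moves $F_j,G_{j+1}$ lead to $(j+2,B_{j+1})$. If $B_{j+1}=G$, a glide starts. Otherwise $B_{j+1}=-F$, and (2) gives $(j+1,F)$. So the system advances through type OI until it glides, reaches a front state at a Nash corner, or finds $A=F$. The last event is D1.

*Case A3: landings.* A landing with direction $G$ starts a glide. A landing $(j,-F)$ after the move $-F_j$ has $A_j=-F$ and is part of the creep of Case A1.

There remains a landing $(j,-F)$ after $G_{j-1}$, with $B_{j-1}=-F$. It leads to $(j-1,F)$, and $A_{j-1}\in\{G,F\}$ by Table 1. The value $G$ is Case A2. If $A_{j-1}=F$, then (3) leaves three possibilities.

- $A_{j-2}=G$. This is D1.
- $B_{j-3}=G$. This is D2.
- $A_j=G$. The moves $F_{j-1},F_{j+1},G,-F_{j+1}$ lead to $(j+1,G)$, which starts a glide.

**Case B: the border is hostile.**

*Case B1: a state $(j,F)$ with $A_j=-F$ and $1\le j\le N-1$.* The moves $F_j,-F_j$ and two blocked moves return to $(j,F)$. This is a cycle at a point (R2).

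*Case B2: landings and entries.* By (2), each of these leads to a state with direction $F$.

- A landing with $A_j=-F$ after $-F_j$ belongs to the cycle of Case B1.
- A landing with $B_{j-1}=-F$ after $G_{j-1}$ leads to $(j,F)$, in or near type OI.
- A landing with $B_{j-1}=G$ after $G_{j-1}$ leads to $(j+1,F)$, in or near type OO or OT.
- A landing with $A_j=G$ after $-F_j$ leads to $(j+1,F)$. By (3), either $A_{j+2}=-F$, or one of $B_{j-1},B_{j+1}$ equals $-F$.
- An entry leads to $(1,F)$.

By Table 1, the resulting state has $A\in\{-F,G\}$ in each case. The list also shows that no visit starts in type TI unless it is near type OI or OT. In particular, none starts near a junction D4.

*Case B3: a state $(j,F)$ with $A_j=G$ and $j\le N-2$.* The moves $F_j,G_{j+1}$ lead to $(j+2,B_{j+1})$. If $B_{j+1}=\pm F$, the system reaches $(j+2,F)$. If $B_{j+1}=G$, it reaches $(j+3,F)$ or the idle state $(N,G)$. So it advances through the types OT, OI and TT until one of three things happens.

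First, it may reach a front state. The corner is then a Nash equilibrium unless its type is TT, and in type TT the state is not idle.

Second, $A$ may change. The value $-F$ gives Case B1. By Table 1, the values $F$ and $-G$ can only follow type TT, and they give D3 and D5.

Third, it may reach a state $(j,F)$ with $B_{j+1}=-G$. Let $k$ be the last index before $B$ becomes $-G$.

- Suppose $B_k=G$. The junction lies on a ridge, and the moves $-G$ lead into a ridge cycle.

- Suppose $B_k=F$. The system came from $(j-2,F)$, so $B_{j-1}=F$. From the point $j+2$ it repeats
$$-G_{j+1},\ -G_{j-1},\ F,\ G_{j-1},\ F,\ G_{j+1}\tag{4}$$
as long as $A=G$ and no border blocks it. Each repetition shifts the position by $2\varepsilon F$. This is D4.

- Suppose $B_k=-F$, so that the junction is a point (R3). An advance from behind gives $j\in\{k,k+1\}$. By Case B2, a landing gives $j\le k+2$. For $j\in\{k,k+1\}$, the moves
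$$F,\ G_{j+1},\ -G_{j+1},\ -G_{j-1},\ -F,\ G_{j-1}$$
lead to $(j,-F)$, and two blocked moves close a cycle of length eight. For $j=k+2$, the moves
$$F,\ G_{k+3},\ -G_{k+3},\ -G_{k+1},\ -G_{k-1},\ -F,\ G_{k-1},\ -F$$
lead to $(k,G)$, and then to $(k+1,F)$, which lies on such a cycle.

These cases are exhaustive. The creep is the only sustained backward motion and never ends in a departure, which gives (a). Cases A1 and B1 give (b), and Case B3 gives (c). Apart from a glide and an advance through hostile type TT, every approach to a front state has pinned letter O, which gives (d). **QED**

### 3.5 Evolution at a corner

**Proposition 3.**

(i) *The system settles from every front state at a Nash corner. A non-leaking Nash corner has a recurrent class within $2\varepsilon$ of it.*

(ii) *The class of a shuttle is recurrent, and its set of positions is within Hausdorff distance $10\varepsilon$ of the shuttle. As $N\to\infty$, the stationary distribution of the position converges weakly to the uniform distribution on the shuttle.*

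(iii) *A visit that reaches a front state at a non-Nash corner can be continued by an entry to the next border.*

(iv) *From every state, the system settles or can reach a landing, within $O(N)$ periods and with a bounded number of draws.*

**Proof.** (i) and (ii). Place the corner at the origin, and write a state as $(k,l,v)$ with coordinates in steps. Table 2 is not used here. The front states are the idle state, $(0,0,\mathrm{SE})$, $(0,0,\mathrm{NW})$, $(0,1,\mathrm{SE})$ and $(1,0,\mathrm{NW})$. From the idle state we may draw SE.

*Both borders hostile.* Then $Q=\mathrm{SW}$, and every front state leads to the cycle

$$(0,0,\mathrm{SE})\to(1,0,\mathrm{SW})\to(0,0,\mathrm{NW})\to(0,1,\mathrm{SW})\to(0,0,\mathrm{SE}).$$

*West friendly and South hostile* (the reverse case is symmetric). Then $Q\in\{\mathrm{SW},\mathrm{SE}\}$, and

$$(0,0,\mathrm{SE})\to(1,0,\mathrm{SW})\to(0,0,\mathrm{NW})\to(0,1,\mathrm{SE})\to(1,0,Q).$$

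If $Q=\mathrm{SW}$, this closes a cycle of length three, and $(1,0,\mathrm{NW})$ leads to the idle state. If $Q=\mathrm{SE}$, the path continues through $(2,0,\mathrm{SW})$ and $(1,0,\mathrm{NW})$ to $(0,1,\mathrm{SE})$, closing a cycle of length four.

*Both borders friendly.* Then $P=\mathrm{SW}$, so the draw NE returns to the idle state in two moves. The other front states satisfy

$$(0,0,\mathrm{NW})\to(0,1,\mathrm{SE})\to(1,0,Q),\qquad (0,0,\mathrm{SE})\to(1,0,\mathrm{NW})\to(0,1,Q).$$

If $Q=\mathrm{SW}$, one blocked move then returns to the idle state. If $Q=\mathrm{NE}$, the moves NE, SW and one blocked move do so. In both cases the idle state belongs to a recurrent class within two steps of the corner.

The remaining values $Q\in\{\mathrm{NW},\mathrm{SE}\}$ correspond exactly to leaking corners. Say $Q=\mathrm{NW}$. Both displayed paths then join the creep of Case A1 along West. If the interval of type OO ends on a ridge, the system enters a ridge cycle. If it ends at another junction, the system glides back to the idle state.

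If the interval is the whole border, the system reaches the idle state at the rear corner. There North is friendly and directed West, $P=\mathrm{SW}$ and $Q=\mathrm{NW}$. The draws NW and SE return to that same idle state. The draw SW starts the glide back. The draw NE starts it after one blocked move and one move SW.

So for a shuttle, every accessible state leads back to the idle state at the leaking corner, and the class is recurrent. Each round trip spends three periods per step creeping and one per step gliding. The additional time near the two ends has bounded expectation. This gives the assertions on the positions and on the stationary distribution.

(iii) Use primes for the next border. Then $n'=-\tau$ and $\tau'=n$, so $F'=-G$, $G'=F$ and $(A',B')=(B,A)$. Apply Proposition 2(d).

After a glide, draw $G'$. Both players lose in the direction $n'$, so neither has the letter I on the next border. Hence $(0,G')$ is an entry.

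In the hostile case $(A',B')=(F,G)=(G',-F')$, which is type OI. The state $(N,F)$ is the entry $(0,G')$. The state $(N-1,F)$ leads to $(1,-F')$, and then by (2) to the entry $(0,F')$ or $(0,G')$.

(iv) By Proposition 1, it suffices to start a flight of at least two moves. An idle state does so if we draw the inward diagonal. So does a state $(j,F)$ with $j\le N-2$.

Every state leads to a ridge cycle, an idle state or a blocked state. A blocked state leads to an idle state or to some $(j,F)$. Only $j\ge N-1$ remains, and at a Nash corner (i) applies.

At another corner, $(N,F)=(0,G')$ leads to a glide or to $(1,F')$. The state $(N-1,F)$ moves diagonally to point 1 of the next border. There it makes a second diagonal move or is blocked. If it is blocked, it glides or reaches some $(j,F')$ with $j\le2$. **QED**

To summarize, a visit settles, *passes* its front corner to start a visit to the next border, or ends in a departure. It remains to show that passages and departures cannot go on forever.

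## 4 Aligned games

### 4.1 State transitions

Call a border *closing* if its front corner is $(0,0)$ or $(1,1)$, and *opening* otherwise. On an opening border $F\in\{\mathrm{NE},\mathrm{SW}\}$.

We have $\partial_\tau\partial_nu_i=E_iF_xF_y$. In the direction $\tau$, both letters therefore evolve in the order O, T, I on an opening border, and in the reverse order on a closing border. By Tables 1 and 3, closing borders have no departures, and D5 never occurs. A departure D4 needs $(P,Q)=(G,F)$ on an opening border. By Table 2, that border must be East↓.

Since $E_1,E_2>0$, the side opposite an opening border points the same way. Hence the four borders never form a directed cycle.

### 4.2 Properties of the trajectories

**Proposition 4.** *In an aligned game, the system settles from every visit.*

**Proof.** *Step 1: a flight following a departure settles if it makes a main-diagonal move outside the strip $s_1<s<s_2$.*

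This step uses only $E_1,E_2>0$, so by symmetry suppose that $P=\mathrm{SW}$ at this move. The flight goes SW and lands on West or South with direction SW. Moreover $P=\mathrm{SW}$ at $(0,0)$.

If that border is opening, then $\mathrm{SW}=-F$, and Proposition 2(b) applies. If it is closing, the visit settles or passes $(0,0)$. It then enters an opening border where $A=-F$, and Proposition 2(b) applies again.

So the system settles or glides to the front corner of West↑ or South→. If that corner is not a Nash equilibrium, the next border is closing and leads to $(1,1)$. The side opposite the glide also leads to $(1,1)$. Hence $(1,1)$ is a Nash equilibrium, and the system settles.

*Step 2: the general case.* The borders form no directed cycle, so after at most three visits the system settles or departs. Departures D1, D2 and D3 settle by Step 1.

A departure D4 leaves East↓ and slides SW. Unless Step 1 applies, it lands on West or South, and West is directed downward. If South is directed West, $(0,0)$ is a Nash equilibrium. If it is directed East, $(1,0)$ is one. In either case, the subsequent visits remain on West and South until the system settles or departs by D1, D2 or D3. **QED**

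## 5 Opposed games

### 5.1 State transitions

Table 2 gives the successive values of $A$ and $B$ along the line carrying each border. The border may show only part of each sequence. The middle value of $P$ is absent if $s_1=s_2$.

**Table 4.** Values of the fields in the direction $\tau$.

| Border | Occurs if | $F$ | $G$ | $A$ | $B$ |
|---|---|---|---|---|---|
| West↑ | $p_2>0$ | NE | NW | $G,F,-G$ | $-F,G,F$ |
| West↓ | $p_2<0$ | SE | SW | $-G,-F,G$ | $F,-G,-F$ |
| East↑ | $p_2>1$ | NW | NE | $-G,F,G$ | $F,G,-F$ |
| East↓ | $p_2<1$ | SW | SE | $G,-F,-G$ | $-F,-G,F$ |
| North→ | $q_1<1$ | SE | NE | $G,-F,-G$ | $-F,G,F$ |
| North← | $q_1>1$ | SW | NW | $-G,-F,G$ | $F,G,-F$ |
| South← | $q_1>0$ | NW | SW | $G,F,-G$ | $-F,-G,F$ |
| South→ | $q_1<0$ | NE | SE | $-G,F,G$ | $F,-G,-F$ |

A vertical border is friendly exactly when its abscissa lies between $p_1$ and $p_2$. A horizontal border is friendly exactly when its ordinate lies between $q_1$ and $q_2$.

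Comparing Tables 3 and 4 gives all possible departures.

- **West↑**, at $s=s_1$: D1 if $r>r_2$, and D3 or D5 if $r<r_1$.
- **West↓**, at $s=s_2$ with $r>r_2$, if $s_1<s_2$: D4, sliding SE until it lands.
- **East↑**, at $s=s_2$ with $r_1<r<r_2$: D2, giving a low flight.
- **East↓**, at $s=s_1$ with $r>r_2$, if $s_1=s_2$: D5.
- **South←**, at $r=r_2$: D1 or D3, giving a low flight.
- **South→**, at $r=r_1$ with $s>s_2$: D4, sliding NE until it lands.

North has no departure.

### 5.2 Properties of the trajectories

**Proposition 5.** *In an opposed game, the system settles from every visit.*

**Proof.** Each step uses only earlier steps. We repeatedly use the identities

$$(s-s_2)+(r-r_2)=2(x-p_2),\qquad (s-s_2)-(r-r_2)=2(y-q_2).\tag{5}$$

*Step 1: visits to East↓ that start near a point with $r\le r_1$.* Here $p_2<1$, so (5) gives $s>s_2$. The type is OI for $r<r_1$. This interval ends at the front corner or at $r=r_1$, which is a point (R3). Proposition 2(c) applies.

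*Step 2: when $s_1<s_2$ and $q_2>0$, visits to South that start near a point with $s\ge s_2$, and all visits to East↓.*

At such a point of South, $r=x\ge s_2>p_2>r_2$. In particular, East is directed downward. On South→, any departure point is behind, and the front corner is a Nash equilibrium. South← is hostile, since $q_1,q_2>0$. Its type is OI for $s>s_2$, and this interval ends at a point (R3) or at the front corner. Both kinds of visit settle.

East↓ is hostile and has no departure when $s_1<s_2$. If a visit passes $(1,0)$, the type there is TT, so $s>s_2$ at that corner. The ensuing visit to South has just been treated.

*Step 3: visits to North→.* Such a visit settles or passes to East↓. If North is hostile, the corner has type TT, so $r<r_1$ there and Step 1 applies. If North is friendly, then $q_1<1<q_2$. Since $p_1<p_2$, this gives $s_1<s_2$, and Step 2 applies.

*Step 4: the departure from South→.* Here $q_1<0$, so North is directed East. The slide lands near $r=r_1$, on North or East. Steps 3 and 1 cover North→ and East↓. On East↑, any departure point is behind the landing, and the front corner is a Nash equilibrium.

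*Step 5: visits to West↓.* A departure from this border requires $s_1<s_2$ and, by (5), $q_2>0$. The slide lands near $s=s_2$, on East↓ or South, so Step 2 applies.

If the visit instead passes its front corner, it enters South→. Since $p_2<0$, the front corner of that border is a Nash equilibrium. Its departure is covered by Step 4.

*Step 6: visits to North←.* These settle or pass to West↓, which Step 5 covers.

All visits to North are now treated. Consequently, so is every visit to East↑ that does not depart. By Propositions 1(ii) and 2(a), every low flight settles, except possibly when it lands on West↑.

*Step 7: visits to West↑.* Passing the front corner leads to North, so only departures need attention.

A departure D3 or D5 starts a low flight at a junction with $r<r_1$. Along that flight $s$ does not decrease. At all points of West with equal or larger $s$, we have $r<r_1$ and $Q=\mathrm{NE}$. By Proposition 1(ii), the flight cannot land on West. So it settles.

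A departure D1 has $s=s_1<s_2$ and $r>r_2$, so $q_2>0$ by (5). The flight goes NE. Suppose it lands before crossing $s=s_2$. Landings on North and East↓ are covered by Steps 6 and 2. A landing on East↑ has direction $G$ and $(A,B)=(-G,G)$. By Table 1 that border is friendly, so the system glides and does not depart.

If the flight crosses $s=s_2$, it repeats SE, SW, SE, SW, NE, NE, and slides SE along this line. There $x>p_2$ by (5). It lands on North, on East↓, or on South near $s=s_2$. Steps 6 and 2 cover these cases.

All visits to West, and hence all low flights, are now treated.

*Step 8: the remaining visits,* taken in the following order.

- East↑ passes to North or departs in a low flight.
- South→ passes to East↑ or departs as in Step 4.
- South← passes to West↑ or departs in a low flight.
- East↓ passes to South← or departs by D5. That flight alternates SW and NW, heading West, until it lands on West or becomes low.

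Each alternative has already been treated. **QED**

## 6 Convergence results

### 6.1 General games

**Theorem.** *Let the game be regular and not strictly competitive. There are constants $N_0$ and $K$, depending only on the game, such that the following holds for every tie-free $N\ge N_0$, with $\varepsilon=1/N$.*

(i) *Every recurrent class of stubborn learning either lies within $10\varepsilon$ of a single point of $\mathcal R$, or is the class of a shuttle.*

(ii) *Conversely, every point of $\mathcal R$ has a recurrent class within $10\varepsilon$ of it. The class of every shuttle is recurrent, and its set of positions is within Hausdorff distance $10\varepsilon$ of the shuttle. Its stationary distribution of positions converges weakly to the uniform distribution on the shuttle as $N\to\infty$.*

(iii) *From every initial state, the expected time to enter a recurrent class is at most $K/\varepsilon$.*

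**Proof.** By Propositions 3, 4 and 5, the system settles from every state. The paths constructed there consist of a bounded number of visits and flights, each of length $O(N)$, and they use a bounded number of draws.

So there are constants $C$ and $m$ such that, from every state, one of the classes in (i) is entered within $CN$ periods with probability at least $4^{-m}$. A recurrent class cannot be left, so there are no others. This proves (i). The Markov property gives (iii), with $K=4^mC$.

For (ii), the classes at points (R1) and the shuttle classes come from Proposition 3. The classes at points (R2) and (R3) are the cycles of length four and eight in Cases B1 and B3. Those at points (R4) are the ridge cycles. **QED**

The Theorem lists the possible outcomes but does not compare their basins of attraction. Almost no game has a ridge, so in almost every game all the outcomes lie on the boundary of the square.

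In the corollaries below, $N$ is large and tie-free.

### 6.2 Symmetric games

Following LW, normalize a symmetric game by $a_1=a_2=a$, $d_1=d_2=d$, $b_1=c_2=1$ and $c_1=b_2=-1$. It is regular exactly when $a,d\notin\{0,\pm1\}$, $a\ne\pm d$ and $|a+d|\ne2$.

**Corollary 1.** *A regular symmetric game has no shuttle. With $t\in[0,1]$, its rest set consists of:*

- *the pure Nash equilibria, unless $a<-1$ and $d<-1$;*
- *if $|d|<1$, the points $(0,t)$ and $(t,0)$ with $(a+d)t\le2d$;*
- *if $|a|<1$, the points $(1,t)$ and $(t,1)$ with $(a+d)(1-t)\le-2$;*
- *if $a,d<0$, the points of the square with $x+y=2d/(a+d)$.*

**Proof.** Put $E=a+d$. Along NE, both payoffs have derivative $Es-2d$. Along SE, the derivatives are $2-Er$ and $-2-Er$. West is hostile exactly when $|d|<1$, and East exactly when $|a|<1$. A hostile vertical border is directed upward. The horizontal borders are symmetric to these. This gives (R2) and (R4).

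There is no point (R3). On West↑, the pinned player's derivative along $G$ is $-2-Ey$, which cannot pass from positive to negative as $y$ increases from 0. On East↑, the two derivatives along $G$ are equal, so type OI does not occur.

At $(0,0)$ and $(1,1)$ no anti-diagonal direction is welcome, so these corners do not leak. The other two corners can leak only if both their borders are friendly and directed toward them, that is, if $a,d<-1$. In that case one of NE and SW is welcome there, and it remains welcome along the corresponding border up to the ridge. These corners therefore leak, and there is no shuttle. **QED**

This covers the cases G2, H2 and I4 left unfinished in LW (Section 4.4). It also amends their theorem, which asserts convergence when the sum of payoffs has a unique local maximum and that point is a Nash equilibrium.

For $a=1/2$ and $d=-4$, the corner $(1,1)$ is such a point. Yet all the points $(1,t)$ with $t\le3/7$ belong to $\mathcal R$. From any interior position with $x-y>4/7$ and $x+y>1$, and with direction SE, the system goes straight to the East border and stays there in the cycle of Case B1.

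### 6.3 Twin games

After relabelling, both players have the payoff $E(x-p)(y-q)$ with $E>0$.

**Corollary 2.** *In a regular twin game, no pure equilibrium belongs to $\mathcal R$. If $|p-q|<1$, the system almost surely comes to rest within $10\varepsilon$ of a point of the ridge $x-y=p-q$. If $|p-q|>1$, it almost surely ends up shuttling along an entire border that ends at the unique equilibrium.*

**Proof.** All borders are friendly, so (R2) and (R3) are empty. At a Nash corner, the directions $-F$ of the two borders are opposite. Exactly one of them is welcome, so the corner leaks.

If $|p-q|<1$, the pure equilibria are among $(0,0)$ and $(1,1)$. The welcome direction $-F$ points toward the ridge, and the ridge crosses the corresponding border. So there is no shuttle.

If $|p-q|>1$, the ridge misses the square and the equilibrium is unique. If $-F$ is anti-diagonal, it is welcome on the whole square. Otherwise the payoff is convex along $-F$, and its derivative in that direction increases toward the rear of the border. In both cases the whole border has type OO. **QED**

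Thus the convergence to pure equilibria stated in LW (Section 6.4) does not hold for the rule as defined there. The escape from a corner noted in their Section 3.5 also takes place at the equilibrium.

### 6.4 Games without a pure equilibrium

**Corollary 3.** *Let a regular game have no pure equilibrium and not be strictly competitive. Then the system almost surely comes to rest within $10\varepsilon$ of a point (R2) or (R3) on a hostile border.*

**Proof.** By Section 4.1, an aligned game has a pure equilibrium. The game is therefore opposed and has no ridge. Without a Nash corner, it has no point (R1) and no shuttle. **QED**

For example, perturb Matching Pennies to

$$u_1=\left(x-\tfrac12\right)\left(y-\tfrac12-\delta\right),\qquad u_2=-\left(x-\tfrac12-3\delta\right)\left(y-\tfrac12-\delta\right),$$

with $\delta>0$ small. This game is regular, and Table 4 gives

$$\mathcal R=\big([1-\delta,1]\times\{1\}\big)\ \cup\ \big(\{1\}\times[\delta,4\delta]\big).$$

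However small $\delta$ is, on every sufficiently fine tie-free grid the system ends near one of these two short segments, far from the mixed equilibrium.
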